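\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\newcommand{\xt}{\tilde{x}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Best Attainable Accuracy of Event-Triggered Resilient Consensus Using an Auxiliary Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An auxiliary layer of virtual agents can protect a leader-follower network of single integrators against false data injection (FDI) of norm at most $\bar D$. Purohit and Jain proved ultimate boundedness when the layers exchange states only at events. Their bound, however, exceeds the worst-case error $\bar D/\lambda_1$ of the unprotected network, where $\lambda_1$ is the smallest eigenvalue of the grounded Laplacian. For undirected networks and a minimum inter-event time (MIET) $\tau$, we prove that the infimum of the worst-case ultimate Euclidean error over all deterministic causal schemes is exactly $\bar D(1-e^{-\lambda_1\tau})/\lambda_1$. A fast auxiliary layer with multi-hop coupling approaches this value within their architecture, from every initial state and without knowledge of $\bar D$. One-hop coupling loses at most a factor $1+O(\tau)$ as $\tau\to0$. A redesign is necessary: with the matrices they suggest, no layer-wise triggering rule and no inter-layer gain brings the worst-case error below $\bar D/(2\lambda_1)$. For directed networks and known $\bar D$, we also give agent-wise triggers whose worst-case message rates have the optimal order as the error tolerance tends to zero.
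\end{abstract}

\section{Introduction}

\subsection{Motivation and Literature Review}
\IEEEPARstart{A}{n} adversary who corrupts the links of a consensus network can steer the agents away from their leader using only bounded signals. One defense couples the network to a second, protected network of virtual agents. This competitive interconnection goes back to Gharesifard and Ba\c{s}ar \cite{GB}. Gusrialdi, Qu and Simaan \cite{GQS} showed that a large inter-layer gain suppresses attacks generated by suitably stable dynamics. Directed graphs are treated in \cite{IQG} and bounded exogenous attacks in \cite{SG}. Recent two-layer and auxiliary-system designs address actuator attacks \cite{NKM} and link attacks of bounded rate \cite{EY}. These designs exchange signals continuously.

The closest work is that of Purohit and Jain \cite{PJ}, who made both inter-layer directions event-triggered by means of dynamic triggers \cite{Gir}. Their main result \cite[Theorem~1]{PJ} asserts practical consensus with an arbitrarily small error. What its proof provides is an ultimate bound that is larger than the error without any auxiliary layer (Remark~\ref{rem:old}). The triggers use the attack bound. The MIET estimate \cite[Theorem~2]{PJ} assumes bounded state derivatives and deteriorates as the gain grows. It therefore remains to decide what accuracy this architecture can deliver for a given amount of communication.

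A related limit is known for discrete-time systems. Under technical assumptions, Antunes and Hespanha \cite{AH} proved that event-triggering cannot improve both the $\ell_2$ gain and the average rate of optimal periodic control. Our Theorem~\ref{thm:converse} is a counterpart for the peak error under persistent attacks. It shares their idea of an adversary who simulates the scheduler before acting.

\subsection{An Outline of the Approach}
The coupling in \cite{GQS,PJ} is lossless, and holding a sample can only add energy to it. This effect resembles the energy leaks of sampled virtual springs in haptics \cite{GC}. We turn it into a lower bound that does not depend on the triggering rule.

To escape that bound, we let the auxiliary dynamics speed up with the square of the gain. The virtual agents then act as a fast distributed filter that computes a classical deadbeat input. We combine this filter with two standard triggers: a threshold with an enforced waiting time, as in \cite{DBH}, and send-on-delta sampling \cite{Mis}. The latter eventually produces three-valued inputs, reminiscent of \cite{DF}.

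\subsection{Main Results and Contributions}
\begin{enumerate}[leftmargin=*]
\item[(a)] For fixed matrices of the class in \cite{PJ}, the worst-case error has a positive floor that no gain and no layer-wise rule can remove (Theorem~\ref{thm:floor}).
\item[(b)] For undirected networks and any prescribed MIET, we choose matrices in that class and triggers whose worst-case error is arbitrarily close to the best possible for any deterministic causal scheme (Theorems~\ref{thm:main} and~\ref{thm:converse}). The design needs neither the attack bound nor an assumption on derivatives. This is our main improvement of \cite{PJ}.
\item[(c)] For directed networks and a known attack bound, asynchronous local triggers meet any sufficiently small tolerance. Each agent's message rate is governed by the attack on that agent, and a lower bound of the same order holds (Theorems~\ref{thm:local} and~\ref{thm:localconv}).
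\end{enumerate}

\subsection{Preliminaries}
\emph{Notations}: The Euclidean and maximum norms, and the matrix norms they induce, are $\|\cdot\|$ and $\|\cdot\|_\infty$. For $P\succ0$, put $\|\xi\|_P^2=\xi^\top P\xi$. The all-ones vector is $\one$. Held signals are right-continuous.

\emph{Graph Theory}: A grounded Laplacian is a matrix $M=\mathcal L+\mathcal B$, where $\mathcal L$ is the Laplacian of the followers and the diagonal matrix $\mathcal B\succeq0$ contains the weights of the leader's links. The matrix $e^{-Mt}$ is entrywise nonnegative with row sums at most one. If every follower is reachable from the leader, $-M$ is Hurwitz.

\section{Models and Problem Description}

\subsection{Physical Layer and Attack Model}
Consider $N$ followers with state $x\in\mathbb R^N$, a constant leader state $x_0$, and a grounded Laplacian $M$. With $A=-M$, the consensus error $\xt=x-x_0\one$ obeys
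\begin{equation}\label{plant}
\dot\xt=A\xt+u+d,
\end{equation}
where $u$ comes from the auxiliary layer and $d$ is the aggregate FDI signal. Except in Section~\ref{sec:local}, the graph is undirected and connected, with at least one link from the leader, as in \cite{PJ}. Then $M$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_N$. Let $v_1$ be a unit eigenvector for $\lambda_1$.

\begin{assumption}\label{ass}
The attack is measurable and satisfies $\|d(t)\|\le\bar D$ for all $t$, where $\bar D>0$. Such attacks are called admissible.
\end{assumption}

This bound is the only property of the attack used in the stability proof of \cite{PJ}. Feedback attacks are covered through the signals they generate.

\subsection{Auxiliary Layer and Closed Loop}
Let $\bar x$ and $\bar z$ be the latest transmitted samples of $\xt$ and of the virtual state $z\in\mathbb R^N$. Their values at $t=0$ are part of the initial state. Put $e_x=\xt-\bar x$ and $e_z=z-\bar z$. The architecture of \cite{PJ} is
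\begin{equation}\label{aux}
u=\beta K\bar z,\qquad \dot z=Hz-\beta G\bar x,\qquad\beta>0.
\end{equation}
The physical agents actually send samples of $x$, and $x_0$ enters through the term $\beta G\one x_0$. Thus virtual agent $i$ needs $x_0$ only if $(G\one)_i\neq0$. In \cite{PJ}, the matrices $H,K,G$ are Hurwitz and
\begin{equation}\label{match}
K^\top P_x=P_zG,
\end{equation}
where $P_x,P_z\succ0$ are Lyapunov matrices for $A$ and $H$. The choice suggested there is $H=K=G=A$.

Events are \emph{layer-wise} if a layer transmits its whole state at once, as in \cite{PJ}. They are \emph{agent-wise} if coordinates are transmitted separately.

\begin{definition}\label{def}
A scheme is a controller together with its triggering rules. It is required to be deterministic and causal and, under each admissible attack, to have a solution on $[0,\infty)$ with finitely many events in every bounded interval. For a fixed initial state, its worst-case error is
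\[
\Theta=\sup_{d\ \mathrm{admissible}}\ \limsup_{t\to\infty}\|\xt(t)\|.
\]
\end{definition}

For $u=0$, variation of constants and the attack $d=\bar Dv_1$ give $\Theta=\bar D/\lambda_1$.

\begin{remark}\label{rem:old}
The ultimate bound on $\|\xt\|$ in the proof of \cite[Theorem~1]{PJ} is $g_1=\sqrt{(\varepsilon+\mu)/(q-c_3-c_1\beta)}$. Here the design constants are positive, $\varepsilon>\|P_x\|^2\bar D^2/c_3$, and $q=\lambda_{\min}(P_xM+MP_x)\le2\lambda_1\|P_x\|$. Since $c_3(q-c_3)\le q^2/4$, one always has $g_1>\bar D/\lambda_1$.
\end{remark}

\subsection{Problem Description}
\begin{problem}
Given $\tau>0$, find the infimum of $\Theta$ over schemes whose inter-event times in each layer are at least $\tau$, and approach it with the architecture \eqref{aux}. In particular, given $\vartheta,\varphi>0$, make $|x_i-x_0|$ and $|z_i|$ ultimately bounded by $\vartheta$ and $\varphi$.
\end{problem}

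\section{Design of Inter-layer Events and Analysis of Accuracy}

\subsection{An Error Floor for Fixed Matrices}
We begin by converting an asymptotic guarantee into one that holds from a fixed time onward.

\begin{lemma}\label{lem:trap}
Fix a scheme, an initial state and a seminorm $\psi$. Suppose that $\limsup_{t\to\infty}\psi(\xt(t))<\theta$ under every admissible attack. Then there are $T\ge0$ and an admissible attack on $[0,T)$ such that every admissible continuation satisfies $\psi(\xt(t))<\theta$ for all $t\ge T$.
\end{lemma}
\begin{proof}
Otherwise every admissible segment on any $[0,T)$ has a continuation with $\psi(\xt(t))\ge\theta$ at some $t\ge T$. Cut it at $t+1$ and repeat. By causality, the resulting attack gives $\limsup\psi(\xt)\ge\theta$.
\end{proof}

\begin{theorem}\label{thm:floor}
Consider \eqref{plant}--\eqref{aux} with any $\beta>0$, any initial state, and any layer-wise rules as in Definition~\ref{def}.
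\begin{enumerate}[leftmargin=*]
\item[(a)] Let $H$ be Hurwitz, let $K,G$ be invertible, and let \eqref{match} hold with $P_x,P_z\succ0$. Put $S=P_zK^{-1}$ and $J=S^{-1}H^\top S$. Then
\[
\Theta\ge\bar D/\|A+J\|.
\]
If $P_x,P_z$ are diagonal, this also holds for agent-wise rules.
\item[(b)] If $v_1$ is a left eigenvector of $H,K,G$ with negative eigenvalues $-h_H,-h_K,-h_G$, then $\Theta\ge\bar D/(\lambda_1+h_H)$. In particular, $H=K=G=A$ gives $\Theta\ge\bar D/(2\lambda_1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The matrix $J$ is Hurwitz, and $A+J\neq0$ because its trace is negative. Suppose that $\Theta<\theta<\bar D/\|A+J\|$. Play the segment from Lemma~\ref{lem:trap} with $\psi=\|\cdot\|$, and continue it by
\begin{equation}\label{attack}
d=-(A+J)\xt-\beta K(\bar z-\zeta),
\end{equation}
where $\zeta$ is a piecewise constant signal chosen by the attacker. Then
\begin{equation}\label{unstable}
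\dot\xt=-J\xt+\beta K\zeta.
\end{equation}

To define $\zeta$, call a set of coordinates that are transmitted together a \emph{block}. In both cases of the statement, $P_x$ and $P_z$ are block diagonal. Measure distances within blocks in the $P_z$-norm, and fix $r>0$. At time $T$, place each block of $\zeta$ within $r/2$ of that of $\bar z$. Whenever a block of $z$ is transmitted at distance at least $r$ from that of $\zeta$, move the latter to within $r/2$ of the transmitted value. At time $T$ and at every move, also ensure that $\beta K\zeta\neq J\xt$. This is possible because only one value of $\zeta$ is excluded.

We always have $\|\bar z-\zeta\|_{P_z}\le\sqrt N r$. For small $r$, the attack \eqref{attack} is therefore admissible while $\|\xt\|\le\theta$. If $\|\xt\|$ reached $\theta$, or events accumulated at a finite time, continuing the attack by zero would contradict Lemma~\ref{lem:trap} or Definition~\ref{def}. So the construction continues forever with $\|\xt\|<\theta$. Since $H$ is Hurwitz, $z$, $\bar z$ and $\zeta$ are bounded, and so is
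\begin{align*}
E={}&\tfrac\beta2\big(\|\xt\|_{P_x}^2-\|e_x\|_{P_x}^2+\|z\|_{P_z}^2-\|z-\zeta\|_{P_z}^2\big)\\
&-z^\top H^\top S\xt .
\end{align*}

By \eqref{match}, $P_x=G^\top S$, and hence $\beta\bar x^\top P_x=(Hz-\dot z)^\top S$. Also $P_z=SK$ and $H^\top S=SJ$. Between events, these identities and \eqref{unstable} give
\begin{align*}
\dot E&=\beta\bar x^\top P_x\dot\xt+\beta\dot z^\top P_z\zeta-\dot z^\top SJ\xt-(Hz)^\top S\dot\xt\\
&=-\dot z^\top S\,(\dot\xt+J\xt-\beta K\zeta)=0.
\end{align*}
A physical event resets a block of $e_x$ to zero and cannot decrease $E$. An auxiliary event changes $E$ only if $\zeta$ moves, and then raises it by at least $3\beta r^2/8$. Hence $\zeta$ moves finitely often. After its last choice, $\xt-\beta J^{-1}K\zeta$ is a nonzero solution of $\dot\xi=-J\xi$. Such a solution is unbounded, a contradiction.

(b) Under layer-wise events, $v_1^\top\bar x$ and $v_1^\top\bar z$ are held samples of $v_1^\top\xt$ and $v_1^\top z$. These scalars obey \eqref{plant}--\eqref{aux} with $A,H,K,G$ replaced by $-\lambda_1,-h_H,-h_K,-h_G$. Condition \eqref{match} holds with $P_x=h_G$ and $P_z=h_K$, and $J=-h_H$. The proof of (a) does not restrict what the rules observe. It therefore applies with $\psi=|v_1^\top\cdot|$ and a continuation directed along $v_1$.
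\end{proof}

With $H=K=G=A$, the auxiliary layer can thus at best halve the worst-case error. Under Assumption~\ref{ass}, the tolerance in \cite[Theorem~1]{PJ} cannot be made arbitrarily small by tuning the gain and the triggers. The matrices must change too.

\subsection{Layer-Wise Event-Triggering with a Prescribed MIET}
Fix $\tau>0$ and an integer $p\ge1$, and select
\begin{equation}\label{design}
K=-I,\quad G=A,\quad H=-\beta^2R,\quad R=\sum_{j=1}^p\frac{(\tau M)^j}{j!}.
\end{equation}
These matrices are Hurwitz and satisfy \eqref{match} with the Lyapunov matrices $P_x=I$ and $P_z=M^{-1}$. Virtual agents interact over at most $p$ hops, and only the leader's neighbors need $x_0$.

Let $\delta:[0,\infty)\to[0,\infty)$ be any bounded continuous threshold. The physical layer transmits at $t_0=0$ and at
\begin{subequations}\label{trig}
\begin{equation}
\begin{split}
t_{k+1}=\inf\{t\ge t_k+\tau:\ &\|e_x(t)\|\ge\delta(t)\\
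&\text{or }\ t\ge2t_k+\tau\}.
\end{split}
\end{equation}
The auxiliary layer answers each message once, at time
\begin{equation}
s_k=t_k+1/\beta.
\end{equation}
\end{subequations}
The timeout $t\ge2t_k+\tau$ prevents a poor initial sample from being held forever. Each timeout doubles $t_k+\tau$, so at most $\log_2(1+T/\tau)$ of them occur in $[0,T]$. Define
\[
\gamma_s=\frac{1-e^{-\lambda_1s}}{\lambda_1}\le s,\qquad \alpha=\alpha_1+\alpha_2+\alpha_3,
\]
where
\[
\alpha_1=\frac1{\beta\gamma_\tau},\qquad \alpha_2=e^{-\beta\lambda_1\tau},\qquad \alpha_3=\frac{(\lambda_N\tau)^p}{(p+1)!}.
\]

The analysis uses $\Gamma_s=\int_0^se^{-Mr}dr$, the deadbeat gain $\Lambda=\Gamma_\tau^{-1}-M=M(e^{\tau M}-I)^{-1}$, and its approximation $\Lambda_p=R^{-1}M$. The following facts are proved in the Appendix.

\begin{lemma}\label{lem:mat}
We have $\gamma_\tau\|\Lambda\|\le1$, $\gamma_\tau\|\Lambda_p\|\le1$, $\gamma_\tau\|\Lambda_p-\Lambda\|\le\alpha_3$ and $\Gamma_\tau^{-1}\succeq I/\gamma_\tau$. Moreover, $\|I-\Gamma_s\Gamma_\tau^{-1}\|=1-\gamma_s/\gamma_\tau$ for $0\le s\le\tau$.
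\end{lemma}

\begin{theorem}[Main result]\label{thm:main}
Consider \eqref{plant}--\eqref{aux} with \eqref{design}--\eqref{trig}. Suppose that $\alpha<1/3$, and put $c=(1+\alpha)/(1-3\alpha)$. For every initial state and every bounded measurable attack, the inter-event times in each layer are at least $\tau$, all states are bounded, and
\begin{gather*}
\limsup_{t\to\infty}\|\xt\|\le c\mu,\\
\limsup_{t\to\infty}\|u\|\le\frac{c\mu}{\gamma_\tau},\qquad
\limsup_{t\to\infty}\|z\|\le\frac{3c\mu}{\beta\gamma_\tau},
\end{gather*}
where $\mu=\gamma_\tau\limsup_{t\to\infty}\|d(t)\|+\limsup_{t\to\infty}\delta(t)$.
\end{theorem}
\begin{proof}
By \eqref{trig}, every $t_k$ is finite and $s_{k+1}-s_k=t_{k+1}-t_k\ge\tau$. The solution therefore exists for all time. Since $\alpha_1<1$, we also have $s_k<t_k+\tau$.

\emph{Step 1: the input is close to the deadbeat input.} Define
\[
w=\beta z-\Lambda_p\bar x,\qquad f=u+\Lambda\bar x,\qquad X_k=\|\xt(t_k)\|.
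\]
Set $Y_0=\max\{X_0,\gamma_\tau\|w(0)\|,\gamma_\tau\|f(0)\|\}$ and
\begin{equation}\label{Y}
Y_{k+1}=\alpha Y_k+X_k+X_{k+1},
\end{equation}
so that $X_k\le Y_k$. On $[t_k,t_{k+1})$ we have $\dot w=-\beta^2Rw$, with $R\succeq\lambda_1\tau I$. Thus $\|w\|$ is nonincreasing there, and it is at most $\alpha_2\|w(t_k)\|$ on $[s_k,t_{k+1})$. At $t_{k+1}$, the jump of $w$ has norm at most $(X_k+X_{k+1})/\gamma_\tau$. Induction gives
\begin{equation}\label{w}
\gamma_\tau\|w(t)\|\le Y_k,\qquad t\in[t_k,t_{k+1}).
\end{equation}
On $[s_k,s_{k+1})$, the input is $u=-\Lambda_p\xt(t_k)-w(s_k)$. Lemma~\ref{lem:mat} now yields
\begin{subequations}\label{uf}
\begin{align}
\gamma_\tau\|u\|&\le X_k+\alpha Y_k&&\text{on }[s_k,s_{k+1}),\label{ub}\\
\gamma_\tau\|f\|&\le(\alpha_2+\alpha_3)Y_k&&\text{on }[s_k,t_{k+1}),\label{f1}\\
\gamma_\tau\|f\|&\le Y_k&&\text{on }[t_k,s_k).\label{f2}
\end{align}
\end{subequations}
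For $k\ge1$, \eqref{f2} follows from \eqref{ub} at index $k-1$ and \eqref{Y}. For $k=0$, it holds by the choice of $Y_0$.

\emph{Step 2: one inter-event interval.} Fix $n$, and let $D_n$ and $\delta_n$ be the suprema of $\|d\|$ and $\delta$ over $[t_n,\infty)$. Put $\mu_n=\gamma_\tau D_n+\delta_n$, and let $k\ge n$. The error satisfies $\dot\xt=-M\xt-\Lambda\bar x+f+d$. Since $e^{-Ms}=I-\Gamma_sM$, for $0\le s\le\tau$ we have
\begin{align*}
\xt(t_k+s)={}&(I-\Gamma_s\Gamma_\tau^{-1})\xt(t_k)\\
&+\int_0^se^{-M(s-r)}(f+d)(t_k+r)\,dr.
\end{align*}
By \eqref{f2} and \eqref{f1}, the contribution of $f$ has norm at most $\alpha_1Y_k+(\alpha_2+\alpha_3)Y_k$. Hence
\begin{equation}\label{inter}
\|\xt(t_k+s)\|\le\Big(1-\frac{\gamma_s}{\gamma_\tau}\Big)X_k+\frac{\gamma_s}{\gamma_\tau}\mu_n+\alpha Y_k.
\end{equation}
In particular, $\|\xt(t_k+\tau)\|\le\mu_n+\alpha Y_k$. On $[t_k+\tau,t_{k+1})$ we have $\|e_x\|\le\delta_n$ and
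\[
\dot\xt=-\Gamma_\tau^{-1}\xt+(\Lambda e_x+f+d).
\]
The term in parentheses has norm at most $(\mu_n+\alpha Y_k)/\gamma_\tau$, while $\Gamma_\tau^{-1}\succeq I/\gamma_\tau$. Consequently,
\begin{equation}\label{late}
\|\xt(t)\|\le\mu_n+\alpha Y_k,\qquad t\in[t_k+\tau,t_{k+1}].
\end{equation}

\emph{Step 3: the recursion.} By \eqref{late}, $X_{k+1}\le\mu_n+\alpha Y_k$. Substituting into \eqref{Y} gives, for $k>n$,
\[
Y_{k+1}\le2\mu_n+2\alpha Y_k+\alpha Y_{k-1}.
\]
As $3\alpha<1$, the sequence $Y_k$ is bounded and $\limsup_kY_k\le2\mu_n/(1-3\alpha)$.

For $k>n$, the number $\mu_n+\alpha(Y_{k-1}+Y_k)$ bounds $\|\xt\|$ on $[t_k,t_{k+1}]$, by \eqref{inter} and \eqref{late}. It also bounds $\gamma_\tau\|u\|$ on $[s_k,s_{k+1})$, by \eqref{ub}. Its upper limit is at most
\[
\mu_n\Big(1+\frac{4\alpha}{1-3\alpha}\Big)=c\mu_n.
\]
Finally, \eqref{w} gives $\beta\gamma_\tau\|z\|\le X_k+Y_k$ on $[t_k,t_{k+1})$. The upper limit of this bound is at most $\mu_n(3-\alpha)/(1-3\alpha)\le3c\mu_n$. Letting $n\to\infty$ gives $\mu_n\to\mu$ and proves the theorem.
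\end{proof}

The coefficient $\gamma_\tau$ cannot be improved. This remains true if the controller is nonlinear, the input is updated continuously, and only the average rate of physical events is constrained.

\begin{theorem}[Optimality]\label{thm:converse}
Consider \eqref{plant} with any scheme in which $u(t)$ is determined by the initial state and by the times and contents of the messages sent by the physical layer up to time $t$. Let $n(t)$ count the instants in $[0,t]$ at which that layer transmits. If $\liminf_{t\to\infty}n(t)/t\le1/\tau$ under every admissible attack, then $\Theta\ge\gamma_\tau\bar D$.
\end{theorem}
\begin{proof}
Otherwise there is $\sigma\in(0,\tau)$ with $\Theta<\theta:=\gamma_\sigma\bar D$. Play the segment from Lemma~\ref{lem:trap} with $\psi=\|\cdot\|$, and compare the continuations $d=\pm\bar Dv_1$ on $[T,T+\sigma)$. If neither causes a physical event in $(T,T+\sigma]$, both receive the same input there. Their final states then differ by $2\bar D\Gamma_\sigma v_1$, which has norm $2\theta$. This is impossible, since both states have norm less than $\theta$.

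One of the two continuations therefore causes an event. Play it, and repeat the argument on each subsequent interval of length $\sigma$. The resulting attack gives $\liminf n(t)/t\ge1/\sigma>1/\tau$, a contradiction.
\end{proof}

\begin{corollary}\label{cor}
For every $\tau>0$ and every initial state, the infimum of $\Theta$ over the schemes in Theorem~\ref{thm:converse} equals
\[
\bar D\,\frac{1-e^{-\lambda_1\tau}}{\lambda_1}.
\]
The infimum is unchanged if one requires the architecture \eqref{aux}--\eqref{match} and inter-event times of at least $\tau$ in each layer.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:converse} gives the lower bound. In Theorem~\ref{thm:main}, take $\delta(t)\to0$ and let $p,\beta\to\infty$, so that $c\to1$.
\end{proof}

\begin{remark}[Selection of parameters]
For $p=1$, the auxiliary layer has the same graph as the physical one. If $\lambda_N\tau<2/3$, then $c\to(2+\lambda_N\tau)/(2-3\lambda_N\tau)$ as $\beta\to\infty$. To meet given tolerances $\vartheta$ and $\varphi$, take $p=1$, $\delta\equiv\vartheta/4$ and $\tau=\min\{\vartheta/(4\bar D),1/(5\lambda_N)\}$. All large $\beta$ then give $c\le2$, $\limsup\|\xt\|\le\vartheta$ and $\limsup\|z\|\le\varphi$.

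Raising $\beta$ neither lowers the guaranteed MIET nor raises the ultimate bound on $u$. Short inter-event times and large inputs were both reported in \cite{PJ} as obstacles to high gain. If $d$ and $\delta$ tend to zero, Theorem~\ref{thm:main} gives exact consensus.
\end{remark}

\subsection{Agent-Wise Event-Triggering on Directed Graphs}\label{sec:local}
Like the triggers of \cite{PJ}, the rule \eqref{trig} monitors a whole layer. We now remove this requirement, at the cost of larger constants and knowledge of $\bar D$.

Let $M$ be the grounded Laplacian of any weighted digraph, and put $m_i=M_{ii}$. Let $M_z$ be the grounded Laplacian of an auxiliary digraph in which every virtual agent is reachable from the leader. Define $\chi=\|M_z^{-1}\one\|_\infty$ and
\[
\kappa=\max_i\sum_j\int_0^\infty\big|(M_ze^{-M_zt})_{ij}\big|\,dt.
\]
Then $1\le\kappa<\infty$, because $-M_z$ is Hurwitz and $\int_0^\infty M_ze^{-M_zt}dt=I$. The Appendix proves the following estimates.

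\begin{lemma}\label{lem:kappa}
(a) If the auxiliary graph is a tree directed away from the leader, with edge weights decreasing by a factor of five at each level, then $\kappa\le3/2$. (b) If it is undirected with unit weights and $N\ge2$, then $\kappa=O(\log^2N)$ with an absolute constant.
\end{lemma}

Given a tolerance $\vartheta>0$ with $\vartheta\max_im_i\le\bar D$, set
\[
\eta=\frac\vartheta5,\qquad g=\frac{\bar D}{2\eta},\qquad \delta=\frac{3\eta}{4\kappa},\qquad\beta\ge10g\sqrt\chi,
\]
and select
\begin{equation}\label{design2}
K=-I,\qquad G=-M_z,\qquad H=-(\beta^2/g)M_z.
\end{equation}
Condition \eqref{match} is not needed here. Initialize $z(0)=\bar z(0)=0$ and $e_x(0)=0$. Physical agent $i$ and virtual agent $i$ transmit their own states when, respectively,
\begin{equation}\label{trig2}
|e_{x,i}|=\delta,\qquad |e_{z,i}|=2\bar D/\beta.
\end{equation}
Let $n_i(T)$ count the transmissions of this pair in $[0,T]$.

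\begin{theorem}\label{thm:local}
Under \eqref{design2}--\eqref{trig2} with the above parameters and initialization, the following hold for every $x(0)$ and every measurable attack with $\|d(t)\|_\infty\le\bar D$.
\begin{enumerate}[leftmargin=*]
\item[(a)] There is no Zeno behavior. After a finite time, $|x_i-x_0|<\vartheta$, $|z_i|<3\bar D/\beta$ and $u_i\in\{0,\pm2\bar D\}$ for all $i$, and each agent's inter-event times are at least $3\vartheta/(100\kappa\bar D)$.
\item[(b)] For each $i$, as $T\to\infty$,
\[
n_i(T)\le(20\kappa+5)\Big(\frac1\vartheta\int_0^T|d_i|\,dt+2m_iT\Big)+O(1).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The sampling errors are bounded, so the closed loop is a linear system with bounded inputs. Its states are Lipschitz on bounded intervals. Since the thresholds are positive constants, events cannot accumulate.

Put $y=\beta z/g$, $\bar y=\beta\bar z/g$ and $h=\beta^2/g\ge100g\chi$. Then $u=-g\bar y$, $\bar y_i\in4\eta\mathbb Z$ and $|y_i-\bar y_i|<4\eta$.

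\emph{Step 1: $y$ tracks $\xt$.} With $\varepsilon=y-\xt$ and $\omega=d-g(\bar y-\xt)$, we have
\[
\dot\varepsilon=-hM_z(\varepsilon+e_x)-\dot\xt,\qquad \dot\xt=-(M+gI)\xt+\omega.
\]
Here $\|\omega\|_\infty\le g(6\eta+\|\varepsilon\|_\infty)$ and $\|M\|_\infty\le2\max_im_i\le g$. Write $[\,\cdot\,]$ for the essential supremum of $\|\cdot\|_\infty$ over $[0,T]$, and $C$ for constants due to the initial state. Variation of constants gives $[\xt]\le C+[\omega]/g$, and hence $[\dot\xt]\le C+3g(6\eta+[\varepsilon])$. It also gives
\[
[\varepsilon]\le C+\kappa\delta+\frac\chi h[\dot\xt]\le C+0.93\eta+0.03[\varepsilon].
\]
All signals are therefore bounded. The initial-state terms decay, so the same inequalities hold for upper limits with $C=0$. Thus there is $\eta'<\eta$ such that $\|\varepsilon(t)\|_\infty\le\eta'$ for all large $t$.

\emph{Step 2: accuracy.} At such times, suppose that $\xt_i=\|\xt\|_\infty\ge4\eta+\eta'$. Then $y_i\ge4\eta$, so $\bar y_i\ge4\eta$ and $u_i\le-2\bar D$. Since $(M\xt)_i\ge0$, we get $\dot\xt_i\le-\bar D$. The negative case is symmetric. After a finite time, therefore, $\|\xt\|_\infty\le4\eta+\eta'<\vartheta$ and $\|y\|_\infty<6\eta$. The latter is the stated bound on $z$.

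From then on, $\dot\xt_i=u_i+\phi_i$, where $\phi_i=d_i-(M\xt)_i$ satisfies
\begin{equation}\label{phi}
|\phi_i|\le|d_i|+2m_i\vartheta\le3\bar D.
\end{equation}
New samples of $y_i$ lie in $\{0,\pm4\eta\}$. An older sample with $|\bar y_i|\ge8\eta$ cannot be held forever, because $|u_i|\ge4\bar D$ would make $\xt_i$ unbounded. So after some time $T_0$ we have $u_i\in\{0,\pm2\bar D\}$ and $|\dot\xt_i|\le5\bar D$. The state $\xt_i$ changes by $\delta$ between physical events of agent $i$, and by at least $2\eta\ge\delta$ between its virtual events. Both take time at least $\delta/(5\bar D)$, which proves (a).

\emph{Step 3: counting.} After $T_0$, the samples of $y_i$ alternate between zero and $\pm4\eta$. Call the interval $[a,b]$ between successive zero samples a \emph{cycle}, and put $\Phi=\int_a^b|\phi_i|\,dt$. In the first part of a cycle, $u_i=0$ and $\xt_i$ changes by at least $2\eta$. Hence $\Phi\ge2\eta$. The input does not change sign within the cycle, and $|\xt_i(a)|,|\xt_i(b)|\le\eta$. Therefore
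\[
\int_a^b|u_i|\,dt=\Big|\xt_i(b)-\xt_i(a)-\int_a^b\phi_i\,dt\Big|\le2\eta+\Phi\le2\Phi.
\]
The cycle thus contributes at most $3\Phi$ to the total variation of $\xt_i$, and it contributes $2\le\Phi/\eta$ virtual events.

Complete cycles cover $[T_0,T]$ except for at most two end pieces. On each piece, $u_i$ does not change sign, so the variation is at most $2\int|\phi_i|\,dt+2\vartheta$. Each piece has at most two virtual events. Successive physical events are separated by variation at least $\delta$. Summing gives
\[
n_i(T)\le\Big(\frac3\delta+\frac1\eta\Big)\int_{T_0}^T|\phi_i|\,dt+O(1).
\]
Since $3/\delta+1/\eta=(20\kappa+5)/\vartheta$, part (b) follows from \eqref{phi}.
\end{proof}

\begin{theorem}\label{thm:localconv}
Consider \eqref{plant} on a digraph, with any scheme in which $u_i$ is constant between messages to agent $i$. Suppose that under every admissible attack, $\|\xt(t)\|_\infty<\vartheta$ for all large $t$. For each nonnegative vector $\rho$ with $\|\rho\|\le\bar D$, there is an attack with $|d_i|\equiv\rho_i$ under which every agent $i$ receives messages at a lower asymptotic rate of at least $\rho_i/\vartheta-2m_i$.
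\end{theorem}
\begin{proof}
If $\rho_i\le2m_i\vartheta$, take $d_i\equiv\rho_i$, as there is nothing to prove for agent $i$. Otherwise divide time into windows of length $\tau_i=\vartheta/(\rho_i-2m_i\vartheta)$. At the start of each window, choose $\sigma\in\{\pm1\}$ with $\sigma(\xt_i+\tau_iu_i)\ge0$, and apply $d_i=\sigma\rho_i$ throughout the window. In all late windows, $|(M\xt)_i|\le2m_i\vartheta$. If such a window contained no message to agent $i$, it would end with $\sigma\xt_i\ge\tau_i(\rho_i-2m_i\vartheta)=\vartheta$. Hence every late window contains a message.
\end{proof}

For attacks with prescribed amplitudes $\rho$, the worst-case rate in Theorem~\ref{thm:local} at each attacked agent is therefore optimal within the factor $20\kappa+5$ in the limit $\vartheta\to0$. Any leader-rooted spanning tree, weighted as in Lemma~\ref{lem:kappa}(a), makes this factor at most $35$. The ratio of those weights is exponential in the depth of the tree. Undirected graphs with unit weights give a factor $O(\log^2N)$.

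\section{Numerical Example}
We evaluate the bounds on the five-agent network of \cite{PJ}. No simulation is involved. The edges are $\{1,2\}$, $\{1,3\}$, $\{1,5\}$, $\{2,3\}$ and $\{3,4\}$, and the leader is linked to agent~1. Here $\lambda_1\approx0.1545$, and $\lambda_N\le7$ by Gershgorin's theorem.
\begin{itemize}[leftmargin=*]
\item Without protection, $\Theta\approx6.47\bar D$. The bound of \cite{PJ} is larger.
\item With $H=K=G=A$, every gain and every layer-wise rule gives $\Theta>3.2\bar D$.
\item Take $\tau=0.0125$, which exceeds every minimum inter-event time reported in \cite[Table~I]{PJ}. With $p=1$, $\beta=10^4$ and $\delta\equiv10^{-3}\bar D$, we have $\alpha<0.052$ and $c<1.25$. Theorem~\ref{thm:main} gives $\Theta<0.017\bar D$ and $\limsup\|u\|<1.4\bar D$. The price is a fast auxiliary layer, $H=1.25\times10^6A$.
\item By Theorem~\ref{thm:converse}, every scheme with this MIET has $\Theta>0.0124\bar D$.
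\end{itemize}

\section{Conclusions and Open Questions}
For undirected networks under bounded FDI attacks, the infimum of the worst-case consensus error at MIET $\tau$ is $\bar D(1-e^{-\lambda_1\tau})/\lambda_1$. A linear auxiliary layer with held samples approaches this value, whereas fixed matrices of the class in \cite{PJ} leave a floor that no gain or layer-wise trigger removes. On digraphs with a known attack bound, local triggers meet small tolerances with message rates of optimal order.

As in \cite{PJ}, we assumed that the auxiliary layer and the inter-layer links are secure and free of noise and delay. Since a large gain makes $z$ small, the effect of quantization deserves study. The exact constant in the agent-wise trade-off also remains open.

\appendix[Proofs of the Technical Lemmas]

\begin{proof}[Proof of Lemma~\ref{lem:mat}]
All the matrices are functions of the symmetric matrix $M$. For an eigenvalue $\lambda$ of $M$, put $a=\lambda\tau$ and $r=\sum_{j=1}^pa^j/j!$. Then $a\le r\le e^a-1$. The corresponding eigenvalues of $\tau\Lambda_p$ and $\tau\Lambda$ are $a/r$ and $a/(e^a-1)$, both in $(0,1]$. Since $(p+j)!\ge(p+1)!\,j!$ for $j\ge1$, their difference is
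\[
\frac ar\cdot\frac{e^a-1-r}{e^a-1}\le\frac{a^p}{(p+1)!}.
\]
The first three claims follow from $\gamma_\tau\le\tau$, and the fourth from $0\prec\Gamma_\tau\preceq\gamma_\tau I$.

For $0<s\le\tau$, the ratio $(1-e^{-\lambda s})/(1-e^{-\lambda\tau})$ lies in $(0,1]$. Its logarithmic derivative in $\lambda$ is $s/(e^{\lambda s}-1)-\tau/(e^{\lambda\tau}-1)\ge0$. The ratio is therefore smallest at $\lambda_1$, which proves the last claim. The case $s=0$ is immediate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
(a) Let $a_i$ be the weight of the edge to $i$ from its parent $\pi(i)$. Column $j$ of $e^{-M_zt}$ is a nonnegative solution of $\dot\xi_i=-a_i(\xi_i-\xi_{\pi(i)})$, with $\xi_0=0$ at the leader. We have $\xi_j=e^{-a_jt}$, so $\int_0^\infty|\dot\xi_j|\,dt=1$. If $i$ is a proper descendant of $j$, then $\xi_i$ vanishes at $0$ and at infinity. Hence $\int\xi_i=\int\xi_{\pi(i)}=\dots=1/a_j$, and $\int|\dot\xi_i|\le2a_i/a_j$. All other entries vanish. Summing over the ancestors of $i$ gives $\kappa\le1+2\sum_{l\ge1}5^{-l}=3/2$.

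(b) Put $Q(t)=\|M_ze^{-M_zt}\|_\infty$, so that $\kappa\le\int_0^\infty Q\,dt$. The Cauchy--Schwarz inequality along a path to the leader gives $\xi_i^2\le N\xi^\top M_z\xi$ for every $\xi$ and $i$. Thus $M_z\succeq N^{-2}I$, and
\[
Q(t)\le2N^{3/2}e^{-t/N^2}.
\]
The integral of $Q$ outside $[N^{-2},N^3]$ is therefore $O(1)$.

For $\|\xi\|_\infty\le1$, consider the entire function $F(s)=(e^{-sM_z}\xi)_i$. Its modulus is at most $\sqrt N$ on the closed right half-plane and at most $1$ on the positive axis. Hadamard's three-lines theorem, applied in the variable $\log s$, gives $|F(s)|\le N^{|\arg s|/\pi}$ on that half-plane. Let $\theta=\pi/(2+\ln N)$. Cauchy's estimate on the disc with center $t$ and radius $t\sin\theta$ gives $|F'(t)|\le e/(t\sin\theta)$. Hence $Q(t)\le e(2+\ln N)/(2t)$, whose integral over $[N^{-2},N^3]$ is $O(\log^2N)$.
\end{proof}

\end{document}
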